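# THE PRICE OF AN UNKNOWN CENTER IN BIAS ROBUST ESTIMATION OF GAUSSIAN SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Zamar found that the Shorth and the other S-estimates of scale have the maximum bias they would have if the center of the data were known. We ask whether an unknown center is also free for scatter in the ε-contaminated Gaussian model on $R^d$. It is free for every real parameter, under losses with compact intervals as sublevel sets. It is not free for the shape matrix, in any dimension $d\ge2$ and at any $0<\varepsilon<1$. We measure its price by the extra contamination that makes the known-center problem at least as hard for every loss depending only on shape. As $\varepsilon\to0$, the price has exact order $\varepsilon^{2+2/d}$ for fixed $d$, and its supremum over $d$ has exact order $\varepsilon^2$. Reflecting the data about the Tukey median attains the latter order. In the plane, with axis ratio $\kappa\ge2$, the principal axis breaks down when the fraction of good data falls to $1/\kappa$ if the center is known, and to order $(\log\kappa)/\kappa$ if it is not. The examples in fixed dimension come from bodies of constant width and from Kakeya sets.

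*Key words and phrases.* Bias robustness, nuisance location, shape, principal axis, constant width, Kakeya set.

## 1. Introduction

In bias robustness an estimate is judged by its largest asymptotic error over a neighborhood of a parametric model. The first optimality result of this kind, due to Huber (1964), is that the median is minimax for location. The median requires no knowledge of the scale, so in that problem the nuisance parameter costs nothing.

Martin and Zamar (1993) studied the reverse problem. They showed that the median absolute deviation about the median inherits some bias from its centering. The Shorth does not. By their Theorem 4, an S-estimate of scale has the same extreme values as the corresponding M-estimate computed about the true center.

For scatter matrices the center is often assumed known, as in the minimax theory of Adrover (1998). The standard way to remove this assumption is to pass to pairwise differences [Dümbgen (1998), Dümbgen and Tyler (2005), Chen, Gao and Ren (2018)]. This raises the contamination from $\varepsilon$ to $2\varepsilon-\varepsilon^2$. The Shorth suggests that a better treatment of the center might cost nothing at all.

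In this paper we show that some cost is unavoidable, and we find its order. The observations have a distribution in

$$\mathscr F_\varepsilon(\mu,\Sigma)=\{(1-\varepsilon)N(\mu,\Sigma)+\varepsilon H\},\tag{1}$$

where $\mu\in R^d$, $\Sigma$ is positive definite and $H$ is arbitrary. The *shape* of $\Sigma$ is $\Gamma(\Sigma)=\Sigma/(\det\Sigma)^{1/d}$.

The cost has a geometric explanation. To hide the orientation of an ellipse, the contamination must fill a region that contains the ellipse in every orientation. If the center is fixed, this region is a disc. If the center may move, a smaller region will do, as in Kakeya's needle problem. Nothing of the kind can happen on the line.

Section 2 defines the price $\delta_d(\varepsilon)$ of the center and shows that real parameters escape it. Section 3 shows that $\delta_d(\varepsilon)$ has exact order $(1-\varepsilon)\varepsilon^{2+2/d}$. Section 4 treats the principal axis in the plane. Section 5 gives an explicit substitute for pairwise differences, whose extra contamination is about $\pi\varepsilon^2$ for small $\varepsilon$, and shows that no bound uniform in $d$ has smaller order. Section 6 discusses finite samples and the scope of the results. All proofs are in Section 7.

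Our lower bounds use the indistinguishability argument of Huber (1964), Donoho and Liu (1988) and He and Simpson (1993). Its usual two-point form cannot detect the effect studied here, as the proof of Theorem 1 shows. Related work includes Adrover and Ruiz (2025), on the maximum bias of depth estimates, and Dürre, Vogel and Tyler (2014), on the spatial sign covariance matrix with an estimated center. These papers concern particular estimates, whereas our comparison is between the best of all functionals.

## 2. Scatter functionals with unknown center

Let $\mathscr A$ be any set of actions and let $L(\Sigma,a)\in[0,\infty]$ be a loss. A functional is any map $T$ from distributions on $R^d$ to $\mathscr A$. The minimax bias is

$$B_L(\varepsilon)=\inf_T\ \sup_{\mu,\Sigma}\ \sup_{F\in\mathscr F_\varepsilon(\mu,\Sigma)}L[\Sigma,T(F)].$$

Let $B^0_L(\varepsilon)$ be the same quantity with $\mu$ fixed at $0$. Clearly $B^0_L(\varepsilon)\le B_L(\varepsilon)$.

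*Real parameters.* The phenomenon found by Martin and Zamar extends easily to any single feature of $\Sigma$.

**THEOREM 1.** *Suppose that $\mathscr A=R$ and that $\{a:L(\Sigma,a)\le b\}$ is empty or a compact interval for all $\Sigma$ and all $b<\infty$. Then $B_L(\varepsilon)=B_L^0(\varepsilon)$ for all $d\ge1$ and $0<\varepsilon<1$.*

This covers the generalized bias of Martin and Zamar for scale. It also covers the absolute error of an eigenvalue, a correlation or the log determinant.

*The price of the center.* Call $L$ a *shape loss* if it depends on $\Sigma$ only through $\Gamma(\Sigma)$. The overall scale is then a nuisance parameter, whether or not the center is known. For $d\ge2$ define

$$\delta_d(\varepsilon)=\inf\{\delta\in[0,1-\varepsilon]:\ B_L(\varepsilon)\le B_L^0(\varepsilon+\delta)\text{ for every shape loss }L\}.$$

Let $\varphi_{\mu,\Sigma}$ be the $N(\mu,\Sigma)$ density. For a nonempty family $\mathscr K$ of pairs $(\mu,\Sigma)$, put

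$$V(\mathscr K)=\int\sup_{\mathscr K}\varphi_{\mu,\Sigma}(x)\,dx,\qquad V_0(\mathscr K)=\int\sup_{\mathscr K}\varphi_{0,\Gamma(\Sigma)}(x)\,dx .$$

The suprema may be taken over a countable dense subfamily. Hence $V$ and $V_0$ are the suprema of their values on finite subfamilies. Since $F\in\mathscr F_\varepsilon(\mu,\Sigma)$ means that $F\ge(1-\varepsilon)N(\mu,\Sigma)$,

$$\bigcap_{\mathscr K}\mathscr F_\varepsilon(\mu,\Sigma)\ne\emptyset\quad\text{if and only if}\quad(1-\varepsilon)V(\mathscr K)\le1.\tag{2}$$

Let $\sigma$ be the uniform probability on the unit sphere. If $X\sim N(0,\Sigma)$ has shape $\Gamma$, then $X/|X|$ has $\sigma$-density $a_\Gamma(u)=(u'\Gamma^{-1}u)^{-d/2}$ [Tyler (1987)]. Among centered densities of equal determinant, the largest along a whole ray is the one with the smallest $u'\Gamma^{-1}u$. Therefore

$$V_0(\mathscr K)=\int\sup_{\mathscr K}a_{\Gamma(\Sigma)}\,d\sigma,\qquad\text{and}\qquad V_0(\mathscr K)\le V(\mathscr K)\ \text{ if all centers are }0.\tag{3}$$

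**LEMMA 1.** *For $d\ge2$ and $0<\varepsilon<1$, the infimum defining $\delta_d(\varepsilon)$ is attained, and*

$$\varepsilon+\delta_d(\varepsilon)=\sup\{1-1/V_0(\mathscr K):\ (1-\varepsilon)V(\mathscr K)\le1\}.$$

So the question is whether moving Gaussian densities away from a common center can reduce the integral of their maximum.

## 3. The price in a fixed dimension

For $\kappa>1$ and a unit vector $u$, let

$$\Sigma_u=uu'+\kappa^{-2}(I-uu').\tag{4}$$

The contours are ellipsoids with major axis $u$ and axis ratio $\kappa$. We have $\sup_u\varphi_{0,\Sigma_u}=\kappa^{d-1}\varphi_{0,I}$, so this family has $V_0=\kappa^{d-1}$.

A body of constant width other than a ball has less volume than the ball of the same width [see Schneider (2014)]. The next lemma is obtained by turning the contours of (4) inside such bodies.

**LEMMA 2.** *Let $d\ge2$. There is $c\in(0,1)$, depending only on $d$, such that for every $\kappa>1$ one can choose centers $\mu(u)$ with*

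$$\int\sup_{|u|=1}\varphi_{\mu(u),\Sigma_u}(x)\,dx\le\kappa^{d-1}\left[1-c(1-\kappa^{-2})^{2+2/d}\right].$$

Our main result says that, up to a constant factor, no other choice of shapes, scales and centers does more harm.

**THEOREM 2.** *For each $d\ge2$ there are constants $0<c_d<C_d<\infty$ such that*

$$c_d(1-\varepsilon)\varepsilon^{2+2/d}\le\delta_d(\varepsilon)\le C_d(1-\varepsilon)\varepsilon^{2+2/d},\qquad0<\varepsilon<1.$$

The exponent comes from a balance that appears in both halves of the proof. Moving the centers by $\varepsilon\tau$ saves mass of order $\varepsilon^2\tau^2$ on the outer contours. It wastes mass of order $\varepsilon\tau^{d+2}$ within distance $\tau$ of the origin. The best choice of $\tau$ is of order $\varepsilon^{1/d}$.

## 4. Breakdown of the principal axis

The price is paid in a familiar problem. Let $d=2$, and suppose that the eigenvalues of $\Sigma$ have ratio $\kappa^2$. The action is a line through the origin, and the loss is its angle, in $[0,\pi/2]$, with the major axis of $\Sigma$. Formally, $L=0$ for all other $\Sigma$.

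A bias of $\pi/2$ is the bias of an estimate that ignores the data. We therefore define the optimal breakdown points

$$\varepsilon^*(\kappa)=\inf\{\varepsilon:B_L(\varepsilon)=\pi/2\},\qquad\varepsilon_0^*(\kappa)=\inf\{\varepsilon:B^0_L(\varepsilon)=\pi/2\}.$$

**THEOREM 3.** *There are absolute constants $0<c<C<\infty$ such that:*

(a) $\varepsilon^*(\kappa)<\varepsilon^*_0(\kappa)=1-1/\kappa$ *for every* $\kappa>1$.

(b) $c(\kappa-1)^3\le\varepsilon_0^*(\kappa)-\varepsilon^*(\kappa)\le C(\kappa-1)^3$ *for* $1<\kappa\le2$.

(c) $c(\log\kappa)/\kappa\le1-\varepsilon^*(\kappa)\le C(\log\kappa)/\kappa$ *for* $\kappa\ge2$.

Part (b) concerns contamination fractions up to one half. Part (c) shows that, for elongated models, ignorance of the center multiplies the required fraction of good data by an unbounded factor. Its proof adapts two ideas from the theory of Kakeya sets to Gaussian densities. One is the digit construction of Sawyer (1987) and Keich (1999), which descends from Besicovitch (1928). The other is the $L^2$ argument of Córdoba (1977).

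## 5. Reflection versus pairwise differences

For $t\in R^d$, let $F^t$ be the distribution of $\xi(X-t)$, where $X\sim F$ and $\xi$ is an independent random sign. Let $m(F)$ be a Tukey median of $F$, that is, any point of maximal halfspace depth. Write $\Phi$ for the standard normal distribution function.

**THEOREM 4.** *Let $d\ge1$ and $F\in\mathscr F_\varepsilon(\mu,\Sigma)$.*

(a) *If $M^2=(t-\mu)'\Sigma^{-1}(t-\mu)$, then $F^t\ge(1-\varepsilon)e^{-M^2/2}N(0,\Sigma)$.*

(b) *If $\varepsilon<1/3$, then $F^{m(F)}\in\mathscr F_{\bar\varepsilon}(0,\Sigma)$, where*

$$\bar\varepsilon=1-(1-\varepsilon)\exp\left\{-\frac12\left[\Phi^{-1}\left(\frac{1+\varepsilon}{2(1-\varepsilon)}\right)\right]^2\right\}=\varepsilon+\pi\varepsilon^2+O(\varepsilon^3).$$

Thus any functional $T_0$ designed for a known center gives a functional $T(F)=T_0(F^{m(F)})$ for an unknown center. For every loss, the maximum bias of $T$ at $\varepsilon$ is at most that of $T_0$ at $\bar\varepsilon$. The construction does not use $\varepsilon$. Table 1 shows that it improves on pairwise differences for small and moderate $\varepsilon$.

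TABLE 1. *Contamination fraction guaranteed after removal of the center*

| $\varepsilon$ | Reflection | Pairwise differences |
|---|---|---|
| 0.01 | 0.010 | 0.020 |
| 0.05 | 0.058 | 0.098 |
| 0.10 | 0.135 | 0.190 |
| 0.15 | 0.235 | 0.278 |
| 0.20 | 0.363 | 0.360 |

*Near optimality of reflection.* The order $\varepsilon^2$ cannot be improved uniformly in the dimension.

**THEOREM 5.** *For all sufficiently small $\varepsilon>0$,*

$$0.06\,\varepsilon^2\le\liminf_{d\to\infty}\delta_d(\varepsilon)\le\sup_{d\ge2}\delta_d(\varepsilon)\le3.2\,\varepsilon^2.$$

## 6. Finite samples and scope

Each of our examples is a single distribution that lies in all the neighborhoods concerned. The resulting limitations therefore apply to every estimate at every sample size.

Theorem 4(a) also has an exact finite sample version. Compute $t$ from one part of the sample. Given that part, the reflected remaining observations are an independent sample from a contamination neighborhood of $N(0,\Sigma)$. By contrast, the functionals behind Theorem 1 and the upper bound of Theorem 2 depend on $\varepsilon$, and we do not construct sample versions of them.

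The price $\delta_d$ is a worst case over losses, and we do not claim that every matrix loss pays it. In particular, the shapes used for Theorem 5 approach $I$ as $d\to\infty$, so they matter only for losses that make fine distinctions. The upper bound of Theorem 2 is proved for shape losses only. For general losses involving the overall scale, our bound is that of Theorem 4.

## 7. Proofs of lemmas and theorems

Let $\mathscr K(F)=\{(\mu,\Sigma):F\in\mathscr F_\varepsilon(\mu,\Sigma)\}$. Functionals may be defined arbitrarily when this set is empty. Positive constants $c$ and $C$ depend only on $d$ and may change from line to line. The volume of a set $U$ is $|U|$.

**PROOF OF THEOREM 1.** Let $B_L^0(\varepsilon)<b<\infty$, and let $T_0$ have maximum bias at most $b$ for known center. Take $(\mu_1,\Sigma_1)$ and $(\mu_2,\Sigma_2)$ in $\mathscr K(F)$.

The inequality of Anderson (1955) gives $|E_1\cap(E_2+v)|\le|E_1\cap E_2|$ for convex sets $E_1,E_2$ symmetric about $0$. Applied to the level sets of the two densities, it yields

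$$\int\max(\varphi_{0,\Sigma_1},\varphi_{0,\Sigma_2})\le\int\max(\varphi_{\mu_1,\Sigma_1},\varphi_{\mu_2,\Sigma_2})\le\frac1{1-\varepsilon}.$$

By (2), some $G$ lies in both $\mathscr F_\varepsilon(0,\Sigma_1)$ and $\mathscr F_\varepsilon(0,\Sigma_2)$. Hence $L[\Sigma_i,T_0(G)]\le b$ for $i=1,2$.

The compact intervals $\{a:L(\Sigma,a)\le b\}$, with $(\mu,\Sigma)\in\mathscr K(F)$, thus intersect pairwise. They have a common point, which we take as $T(F)$. This gives $B_L(\varepsilon)\le b$. □

**PROOF OF LEMMA 1.** Call the supremum $\varepsilon'$. The centered family (4) with $\kappa^{d-1}=1/(1-\varepsilon)$ shows that $\varepsilon'\ge\varepsilon$.

For each $F$ we have $(1-\varepsilon')V_0[\mathscr K(F)]\le1$. So some $G_F$ lies in $\mathscr F_{\varepsilon'}(0,\Gamma(\Sigma))$ for all $(\mu,\Sigma)\in\mathscr K(F)$. Passing from $T_0$ to $T(F)=T_0(G_F)$ shows that $B_L(\varepsilon)\le B^0_L(\varepsilon')$ for every shape loss.

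Now let $\varepsilon''<\varepsilon'$, and choose $\mathscr K$ with $(1-\varepsilon)V(\mathscr K)\le1<(1-\varepsilon'')V_0(\mathscr K)$. Let $\mathscr A$ be the set of shapes in $\mathscr K$, and let $L(\Sigma,a)$ be the indicator of $\Gamma(\Sigma)=a$. By (2), $B_L(\varepsilon)=1$.

By (2) and (3), no distribution is compatible with all the shapes in $\mathscr A$ at level $\varepsilon''$ and center $0$, whatever the scales. Reporting an incompatible shape gives $B^0_L(\varepsilon'')=0$. □

**PROOF OF LEMMA 2.** Let $k(x)=(x_1^3-3x_1x_2^2)/|x|^2$. This function is odd and homogeneous of degree one. For $|u|=1$, let $D(u)=\nabla k(u)-k(u)u$ be its tangential gradient. On the sphere $k$ is a spherical harmonic of degree three, so

$$\int k\,d\sigma=0,\qquad\int|D|^2d\sigma=3(d+1)\int k^2d\sigma.$$

Put $W_\eta=\{x:x'v\le|v|+\eta k(v)\text{ for all }v\ne0\}$. If $ru\in W_\eta$ with $r\ge0$ and $|u|=1$, the choice $v=u-\eta D(u)$ gives

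$$r\le1+\eta k(u)-\tfrac12\eta^2|D(u)|^2+O(\eta^3),$$

uniformly in $u$. Raise this to the power $d$ and integrate. With $\omega$ the volume of the unit ball,

$$|W_\eta|\le\omega\left[1-d(d+2)\eta^2\int k^2d\sigma+O(\eta^3)\right].$$

Hence there are $\gamma,\eta_0>0$ such that $|W_\eta|\le\omega(1-\gamma\eta^2)$ for $0\le\eta\le\eta_0$.

The function $v\mapsto\nabla k(u)'v-k(v)$ is odd, and it vanishes together with its gradient at $v=u$. So there is $K\ge1/\eta_0$ such that, for all unit vectors $u$ and $v$,

$$|\nabla k(u)|\le K,\qquad|\nabla k(u)'v-k(v)|\le K[1-(u'v)^2].\tag{5}$$

Let $\lambda=1-\kappa^{-2}$, fix $\tau\in(0,1]$, and set

$$\alpha=\lambda\tau/(2K),\qquad\mu(u)=\alpha\nabla k(u).$$

Let $U_t$ be the union over $u$ of the ellipsoids $\{x:(x-\mu(u))'\Sigma_u^{-1}(x-\mu(u))<t^2\}$. By (5), the support function of such an ellipsoid at a unit vector $v$ satisfies

$$\mu(u)'v+t\sqrt{1-\lambda[1-(u'v)^2]}\le t+\alpha k(v)+(\alpha K-t\lambda/2)[1-(u'v)^2].$$

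For $t\ge\tau$ the last term is nonpositive, so $U_t\subset tW_{\alpha/t}$, and $\alpha/t\le\eta_0$. For $t<\tau$, the set $U_t$ lies in the ball of radius $t+\alpha K$, and $\alpha K\le\tau$. Thus

$$|U_t|-\omega t^d\le\begin{cases}-\omega\gamma\alpha^2t^{d-2},&t\ge\tau,\\ C\alpha\tau^{d-1},&t<\tau.\end{cases}$$

Integrating over the level sets,

$$\kappa^{1-d}\int\sup_u\varphi_{\mu(u),\Sigma_u}=(2\pi)^{-d/2}\int_0^\infty|U_t|\,te^{-t^2/2}\,dt\le1-c_1\lambda^2\tau^2+C_1\lambda\tau^{d+2},$$

where $0<c_1<1<C_1$ depend only on $d$. Take $\tau^d=c_1\lambda/(2C_1)$. □

The upper bound of Theorem 2 rests on the following converse of Lemma 2.

**LEMMA 3.** *For each $d\ge2$ there is $\varepsilon_d\in(0,1/2)$ such that, if $0<\varepsilon\le\varepsilon_d$ and $(1-\varepsilon)V(\mathscr K)\le1$, then $V_0(\mathscr K)-V(\mathscr K)\le C\varepsilon^{2+2/d}$.*

**PROOF.** It suffices to treat a finite family $f_i=\varphi_{\mu_i,\Sigma_i}$, $i=0,\dots,n$, with $V_0>V$. Both $V$ and $V_0$ are affine invariant. We may therefore assume that $f_0=\varphi_{0,I}$ and that $\det\Sigma_i\ge1$ for all $i$.

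We have $\int|f_i-f_0|\le2(V-1)\le4\varepsilon$, so the characteristic functions differ by at most $4\varepsilon$. Comparing their moduli and arguments on the unit ball gives

$$|\mu_i|+\|\Sigma_i-I\|\le C\varepsilon$$

when $\varepsilon_d$ is small. Put

$$m_i=\Sigma_i^{-1}\mu_i,\qquad b_i=\tfrac12m_i'\Sigma_im_i,\qquad e_i=\tfrac12\log\det\Sigma_i+b_i.$$

Then $m_0=0$, $e_0=0$, $b_i\le|m_i|^2$ and $0\le e_i\le C_0\varepsilon$ for some $C_0$ depending only on $d$. Moreover,

$$f_i(x)=\varphi_{0,\Sigma_i}(x)\exp(m_i'x-b_i),\qquad\left|\log\frac{f_i(x)}{f_0(x)}-m_i'x+e_i\right|\le C\varepsilon|x|^2.\tag{6}$$

Let $j=j(x)$ be the least index minimizing $x'\Gamma(\Sigma_i)^{-1}x$. This function is even and constant on rays. By (3), $\int\varphi_{0,\Sigma_{j(x)}}(x)\,dx=V_0$. Set $f=\max_if_i$ and

$$R=\int[f(x)-f_{j(x)}(x)]\,dx\ge0,\qquad Q=\int|m_{j(u)}|^2\,d\sigma(u).$$

Symmetrize in $x$, and use $a_{\Gamma(\Sigma_i)}\le2$, which holds for small $\varepsilon_d$. This gives

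$$V-R=\int\varphi_{0,\Sigma_j}(x)\exp(-b_j)\cosh(m_j'x)\,dx\ge V_0-2Q.$$

That is,

$$V_0-V\le2Q-R.\tag{7}$$

In particular $R<2Q\le C\varepsilon^2\le\varepsilon$. So we may write $R=\varepsilon\tau^{d+2}$ with $0\le\tau\le1$.

We now bound $Q$ in terms of $\tau$. Let $\Delta(x)=\log[f(x)/f_{j(x)}(x)]\ge0$. All the $f_i$ exceed a positive constant on the unit ball, so $\int_{|x|\le1}\Delta\le CR$. Apply (6) to the inequality $f_i\le f_j\exp\Delta$ at $x$ and at $-x$. For every $i$,

$$|(m_i-m_{j(x)})'x|+e_{j(x)}\le e_i+C\varepsilon|x|^2+\Delta(x)+\Delta(-x).\tag{8}$$

Let $\rho>0$ satisfy $\tau\le\rho\le1$. The average of $\Delta$ over the ball $|x|\le\rho$ is at most $C\rho^{-d}R\le C\varepsilon\rho^2$. Averaging (8) with $i=0$ over this ball, and letting $\rho$ decrease to $\tau$, we obtain

$$\int e_{j(u)}\,d\sigma(u)\le C\varepsilon\tau^2.\tag{9}$$

Next add (8) for a general $i$ to (8) for $i=0$. The left side of the sum is at least $|m_i'x|$. Averaging over the same ball gives

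$$\rho|m_i|\le C(e_i+\varepsilon\rho^2).$$

Choose $\rho^2=\max\{\tau^2,e_i/(C_0\varepsilon)\}$, passing to the limit if this is zero. Then $|m_i|\le C\varepsilon\rho$, and hence

$$|m_i|^2\le C(\varepsilon^2\tau^2+\varepsilon e_i).$$

By (9), $Q\le C\varepsilon^2\tau^2$. Now (7) becomes

$$0<V_0-V\le C\varepsilon^2\tau^2-\varepsilon\tau^{d+2}.$$

This forces $\tau^d\le C\varepsilon$, and the lemma follows. □

**PROOF OF THEOREM 2.** Suppose that $(1-\varepsilon)V\le1$ and $V_0>V$. Since $V\ge1$,

$$1-1/V_0-\varepsilon\le1/V-1/V_0\le V_0-V.$$

Lemmas 1 and 3 give the upper bound for $\varepsilon\le\varepsilon_d$. For larger $\varepsilon$ it follows from $\delta_d(\varepsilon)\le1-\varepsilon$.

For the lower bound, let $c$ be the constant of Lemma 2 and write $\lambda=1-\kappa^{-2}$. By continuity there is $\kappa>1$ with

$$(1-\varepsilon)\kappa^{d-1}(1-c\lambda^{2+2/d})=1.$$

Lemmas 1 and 2 give

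$$\delta_d(\varepsilon)\ge1-\varepsilon-\kappa^{1-d}=c(1-\varepsilon)\lambda^{2+2/d}.$$

Finally $\kappa^{1-d}\le1-\varepsilon$, so $\lambda\ge1-(1-\varepsilon)^{2/(d-1)}\ge\varepsilon/d$. □

**PROOF OF THEOREM 3.** All families in this proof have axis ratio $\kappa$. A line makes an angle at most $\pi/2-\gamma$ with every axis in a set exactly when its perpendicular makes an angle at least $\gamma$ with all of them.

Hence $B_L(\varepsilon)=\pi/2$ if and only if, for every $\gamma>0$, some family with $(1-\varepsilon)V\le1$ has a major axis within angle $\gamma$ of every line. The same holds for $B_L^0$ with centered families.

(a) At angle $\theta$ from the major axis, $a_\Gamma=\kappa/[1+(\kappa^2-1)\sin^2\theta]$. By (3), a centered family as above has

$$V\ge\kappa/[1+(\kappa^2-1)\sin^2\gamma].$$

The centered family (4) has $V=\kappa$. Therefore $B_L^0(\varepsilon)=\pi/2$ exactly when $\varepsilon\ge1-1/\kappa$. Lemma 2 then gives

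$$\varepsilon_0^*-\varepsilon^*\ge c(1-\kappa^{-2})^3/\kappa>0.$$

(b) The last display gives the lower bound. If $\varepsilon^*<\varepsilon<\varepsilon_0^*$, then $B_L^0[\varepsilon+\delta_2(\varepsilon)]=\pi/2$. By Theorem 2,

$$\varepsilon^*_0-\varepsilon\le\delta_2(\varepsilon)\le C\varepsilon^3\le C(\kappa-1)^3.$$

Let $\varepsilon$ decrease to $\varepsilon^*$.

(c) *Upper bound.* Let $f_1,f_2$ be Gaussian densities with arbitrary centers and covariances $s_1\Gamma_1,s_2\Gamma_2$, whose major axes make an angle $\theta$. Then

$$\det(s_1\Gamma_1+s_2\Gamma_2)=s_1^2+s_2^2+s_1s_2[2+(\kappa-\kappa^{-1})^2\sin^2\theta].$$

Completing the square gives

$$\int\sqrt{f_1f_2}\le\left[\frac{4s_1s_2}{\det(s_1\Gamma_1+s_2\Gamma_2)}\right]^{1/2}\le A(\theta):=\left[1+\tfrac14(\kappa-\kappa^{-1})^2\sin^2\theta\right]^{-1/2}.$$

For members $f_1,\dots,f_n$ of a family, with angles $\theta_{il}$ between their axes, the Cauchy–Schwarz inequality yields

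$$n\le\int\sqrt{\max_lf_l}\ \sum_i\sqrt{f_i}\le\Big[V\sum_{i,l}A(\theta_{il})\Big]^{1/2}.$$

If $B_L(\varepsilon)=\pi/2$, we can take the axes within $\gamma$ of $n$ equally spaced lines. Letting $\gamma\to0$ and then $n\to\infty$,

$$1-\varepsilon\le\frac1\pi\int_0^\pi A(\theta)\,d\theta\le\frac{C\log\kappa}\kappa.$$

*Lower bound.* Since $1-\varepsilon^*\ge1/\kappa$, we may assume that $n=\lfloor(\log_2\kappa)/12\rfloor\ge25$. It suffices to place the matrices (4) whose axes have slope $a\in[0,1]$ so that $V\le C\kappa/\log\kappa$. Four rotated copies of this family contain every axis.

Define $t_1=-\sqrt n$ and $t_{j+1}=t_j+h_j$, where $h_j=\min\{1,(1+t_j^2)/n\}$. The function $\sqrt{1+t^2}$ is 1-Lipschitz and $h_j\le\sqrt{(1+t_j^2)/n}$. So $1+t^2\le1.44(1+t_j^2)$ on $[t_j,t_{j+1}]$. It follows that $h_{j+1}\le\frac32h_j$, and that $\arctan t_{j+1}-\arctan t_j\ge2/(3n)$ whenever $|t_j|\le\sqrt n$.

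Write $a=\sum_{j\ge1}a_j2^{-j}$ in binary, and give this slope the center $(0,b(a))$, where

$$b(a)=-\sum_{j\ge1}a_jt_j2^{-j}.$$

The series converges because $|t_j|\le\sqrt n+j$. The corresponding density at $(x,y)$ is at most

$$\kappa\exp\{-x^2/2-\kappa^2[y-ax-b(a)]^2/8\}.\tag{10}$$

Let $|x|\le\sqrt n$. Then $t_J\le x<t_{J+1}$ for some $J\le6n$, and $|x-t_{J+i}|\le2(3/2)^ih_J$ for $i\ge1$. Since

$$ax+b(a)=\sum_{j\ge1}a_j(x-t_j)2^{-j},$$

fixing the first $J$ digits confines $ax+b(a)$ to an interval of length $6h_J2^{-J}$. There are $2^J\le\sqrt\kappa$ such intervals, and $h_J\le C(1+x^2)/n$. So the integral over $y$ of the supremum of (10) over $a$ is at most

$$C\kappa e^{-x^2/2}\left[(1+x^2)/n+\kappa^{-1/2}\right].$$

For $|x|>\sqrt n$ we have $|ax+b(a)|\le3|x|$, and the same integral is at most $C\kappa|x|e^{-x^2/2}$. Integrating over $x$,

$$V\le C\kappa(n^{-1}+\kappa^{-1/2}+e^{-n/2})\le C\kappa/\log\kappa.\qquad\square$$

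**PROOF OF THEOREM 4.** Part (a) follows from the familiar Gaussian shift identity

$$\tfrac12[\varphi_{\mu-t,\Sigma}(x)+\varphi_{\mu-t,\Sigma}(-x)]=\varphi_{0,\Sigma}(x)\,e^{-M^2/2}\cosh[(\mu-t)'\Sigma^{-1}x].$$

For (b) we recall the bias bound for the Tukey median [see Chen and Tyler (2002)]. The depth of $\mu$ is at least $(1-\varepsilon)/2$. The depth of a point at Mahalanobis distance $M$ from $\mu$ is at most $(1-\varepsilon)[1-\Phi(M)]+\varepsilon$. So $\Phi(M)\le(1+\varepsilon)/[2(1-\varepsilon)]$ at $t=m(F)$, and (a) applies. □

**PROOF OF THEOREM 5.** The upper bound follows from Theorem 4(b).

For the lower bound, write $d=n+1$ and $x=(y,z)\in R\times R^n$, and fix $s>0$. For each unit vector $u\in R^n$ put $t=u'z/\sqrt n$ and

$$q_0=st^2,\qquad q_1=sy+st(y-1)+s^2t^2/2.$$

Let $\mathscr K_d$ consist of the densities proportional to $\varphi_{0,I}\exp q_0$ and to $\varphi_{0,I}\exp q_1$, for all $u$. For large $n$ these are Gaussian. Their precision matrices $P$ differ from $I$ by a matrix of rank at most two and norm $O(n^{-1/2})$.

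Let $(Y,Z)$ be standard normal. The normalizing constants $E\exp q_0$ and $E\exp q_1$ do not depend on $u$, and they tend to $1$ and $\exp(s^2/2)$. With $r=|Z|/\sqrt n$,

$$\sup_uq_0=sr^2,\qquad\sup_uq_1=sY+sr|Y-1|+s^2r^2/2.$$

Here $r\to1$ in probability. The exponentials of both suprema have bounded second moments for large $n$, because $2sr|Y|\le Y^2/4+4s^2r^2$. Therefore

$$V(\mathscr K_d)\to v(s):=E\exp\{s+2s(Y-1)_+\}.$$

Since $\det P\to1$, the inverse shape matrix is $[1+o(1/d)]P$. So $\log(\varphi_{0,\Gamma}/\varphi_{0,I})$ equals the quadratic part of $q_0$ or $q_1$ up to an error $o(1)|x|^2/d$, uniformly in $u$. These quadratic parts are $st^2$ and $sty+s^2t^2/2$. By Fatou's lemma,

$$\liminf_{d\to\infty}V_0(\mathscr K_d)\ge v_0(s):=E\exp\max\{s,\ s|Y|+s^2/2\}.$$

Let $W=Y-1$. Direct integration gives

$$E[W;W>0]=E[1-W^2;W>0]=\Phi'(1)-1+\Phi(1)=:\nu=0.0833\ldots.$$

Hence $v(s)=1+(1+2\nu)s+O(s^2)$, and

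$$e^{-s}[v_0(s)-v(s)]\ge E\left[2e^{sW+s^2/2}-1-e^{2sW};W>0\right]=\nu s^2+O(s^3).$$

Define $s_\varepsilon$ by $(1-\varepsilon)v(s_\varepsilon)=1$. Apply Lemma 1 to $\mathscr K_d$ with $s<s_\varepsilon$, let $d\to\infty$, and then let $s$ increase to $s_\varepsilon$. We obtain

$$\liminf_{d\to\infty}\delta_d(\varepsilon)\ge\frac1{v(s_\varepsilon)}-\frac1{v_0(s_\varepsilon)}\ge\frac{\nu}{(1+2\nu)^2}\,\varepsilon^2+O(\varepsilon^3).$$

The coefficient exceeds $0.061$. □
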